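# The Cost of Summarizing an Electorate Depends on the Scoring Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Noothigattu et al. automate decisions by learning a linear Thurstone–Mosteller model for each voter, summarizing these models by a single one, and applying a voting rule to the summary. They suggest that a small mixture would be a better summary. We show how large the mixture must be, for a worst-case electorate, if it is to select an $\varepsilon$-optimal alternative from every menu of $m$ alternatives with $d$ features. For small $\varepsilon$ and $d\ge\max\{150,\log(m/\varepsilon)\}$, the answer is $\tilde\Theta(d/\varepsilon^2)$ components under Borda count and $\tilde\Theta(dm/\varepsilon^2)$ under plurality. In the same range we treat every scoring rule that is not close to veto. The answer is $d$ times an explicit parameter of the scoring vector, up to logarithmic factors and a constant rescaling of $\varepsilon$. Other data structures do not help: under plurality, any summary needs $\tilde\Omega(d^2m/\varepsilon^2)$ bits, even if it only names a winner.

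## 1 Introduction

A machine that decides on behalf of a million people needs a compact account of what they want. That account must be prepared before anyone knows which options the machine will face. How compact can it be?

Noothigattu et al. [17] describe each voter by a vector $\beta\in\mathbb R^d$, and their summarization step keeps only the average vector. They prove that, on such a summary, all anonymous, neutral and monotonic voting rules share a winner, so the choice of rule appears not to matter. Their summary usually, though not always, agrees with a vote of the individual models. They close by proposing a mixture of a small number of models, and ask how to construct it and what the added accuracy would cost.

We answer this for summaries that must work on every menu, under positional scoring rules. Suppose that $\varepsilon$ is small and $d\ge\max\{150,\log(m/\varepsilon)\}$. Suppose also that the rule is *selective*, meaning that the positions below the first receive, on average, at most three quarters of the top score. Up to logarithmic factors and a constant rescaling of $\varepsilon$, we establish the following.

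1. **The rule matters.** Borda count needs $d/\varepsilon^2$ components, and plurality needs $m$ times as many. These are the two extremes.
2. **One parameter determines the cost.** Imagine an alternative that loses to each rival independently with probability $p$. Let $n_s(\varepsilon)$ be, roughly, the number of coin tosses needed to distinguish any two values of $p$ whose expected scores differ by $\varepsilon$. The rule $s$ needs $d\,n_s(\varepsilon)$ components.
3. **A random panel of voters is optimal.** Sampling attains this bound. Optimizing the components and their weights does not improve it in the worst case, and any other data structure needs $d^2n_s(\varepsilon)$ bits.

In Section 4 we prove the general bounds. The main work is the construction of a large family of electorates, any two of which have different clear winners on some menu. In Section 5 we compute $n_s$ for common rules. In Section 6 we show that some restriction on the rule, and some restriction on the dimension, are both necessary.

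## 2 Related Work

Feffer, Heidari and Lipton [11] examine how averaging preference vectors treats minorities, and Baharav et al. [2] seek a single linear rule with proportionality guarantees. Halpern et al. [12] construct small ensembles of reward functions that match pairwise preferences on average. Kahng et al. [14] single out Borda count in this pipeline for a different reason, its robustness to prediction errors.

When the menu is known in advance, Hoeffding's inequality shows that $O(\varepsilon^{-2}\log m)$ sampled rankings suffice for any scoring rule. See [3, 13, 19] for sampling and compression in that setting. The factor-$m$ separation that we find arises because one summary must serve all menus.

Chierichetti, Kumar and Tomkins [7] compress random utility models while preserving first-place probabilities on all subsets of a finite set of items. For $d$ items, Chierichetti et al. [6] obtain a lower bound of $\Omega(d^2/\varepsilon^2)$ bits. If the items are viewed as basis vectors, this concerns plurality scores in our model. Our bound for plurality is larger by a factor of nearly $m$, and it applies even when only the winner is required. The quantity $dm$ also appears, up to a logarithm, as the VC dimension of intersections of halfspaces [8]. That fact explains the cost of random sampling, but it does not give our bound for arbitrary summaries.

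The closest work technically is that of Liberty, Mitzenmacher, Thaler and Ullman [15] on itemset frequency sketches. Conjunctions are halfspaces, so their result gives nearly $d^2/\varepsilon^2$ bits for estimating pairwise preferences when $1/\varepsilon$ is polynomial in $d$. In that range, the case $m=2$ of our bit bound is essentially theirs, and their logarithmic factors are better. Our use of independently controlled fibers follows their amplification argument, which builds on [5]. We also use the duality between weighted discrepancy and mixtures of halfspaces, which Alon et al. [1] apply in fixed dimension. We are not aware of earlier work that determines how the size of a summary for all menus depends on the scoring vector.

## 3 Preliminaries

An *alternative* is a point of $\mathbb R^d$. A *menu* is a set of exactly $m\ge2$ alternatives, and we write $M=m-1$. A *voter* $\beta\in\mathbb R^d$ ranks a menu by the utilities $\beta\cdot x+\xi_x$, where the $\xi_x$ are independent $\mathcal N(0,\frac12)$ variables. This is the linear Thurstone–Mosteller (TM) process, and $\beta\cdot x$ is the *mode utility* of $x$.

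A *mixture* is a finitely supported distribution over voters, whose support points are its *components*. An *electorate* is the uniform distribution on a finite multiset of voters.

A *scoring vector* $s$ satisfies $1=s_0\ge s_1\ge\dots\ge s_M=0$. An alternative receives $s_k$ points when exactly $k$ alternatives are ranked above it. We call $s$ *selective* if
$$\frac1M\sum_{k=1}^M s_k\le\frac34 .$$
The *score* of an alternative in a menu, under a mixture, is its expected number of points. An alternative is *$\varepsilon$-optimal* if its score is at least the maximum score minus $\varepsilon$. It *leads by $\varepsilon$* if its score exceeds every other score by at least $\varepsilon$.

Throughout, $L=\log(dm/\varepsilon)$, and a tilde hides powers of $L$. We put $\Lambda=(dm/\varepsilon)^{C_0}$ for a sufficiently large absolute constant $C_0$. We consider two kinds of summary.

- **Mixtures.** A mixture $Q$ is *$\varepsilon$-faithful* to an electorate $P$ if, on every menu, every $\varepsilon/2$-optimal alternative under $Q$ is $\varepsilon$-optimal under $P$. The slack allows the scores of $Q$ to be estimated at runtime by sampling. Let $K_s(d,\varepsilon)$ be the least $K$ such that every electorate has an $\varepsilon$-faithful mixture with at most $K$ components. The components and weights may use arbitrary real numbers.
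- **Arbitrary summaries.** An encoder maps each electorate whose voters have Euclidean norm at most $\Lambda$ to a string of $S$ bits. Given the string and any menu in $[-1,1]^d$, a decoder must return an $\varepsilon$-optimal alternative. Let $S_s(d,\varepsilon)$ be the least $S$ for which this is possible.

We use two facts about TM processes.

**(F1)** If the mode utility of $x$ is at least that of $y$, then $x$ *swap-dominates* $y$. That is, any ranking with $x$ above $y$ is at least as likely as the ranking obtained by exchanging them [17, Lemmas 4.9 and 4.10].

**(F2)** Changing a voter's vector of mode utilities from $\mu$ to $\mu'$ changes each score by at most $\|\mu-\mu'\|_2$. This follows from Pinsker's inequality, since the two Gaussian utility vectors have KL divergence $\|\mu-\mu'\|_2^2$.

## 4 Summarization of Permutation Processes

The general result needs a new definition, so we begin with its consequence for the two best-known rules.

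**Theorem 4.1.** *Let $m\ge2$, $0<\varepsilon\le2^{-16}$ and $d\ge\max\{150,\log(m/\varepsilon)\}$. Under Borda count,*
$$K_s(d,\varepsilon)=\tilde\Theta(d/\varepsilon^2),\qquad S_s(d,\varepsilon)=\tilde\Theta(d^2/\varepsilon^2).$$
*Under plurality,*
$$K_s(d,\varepsilon)=\tilde\Theta(dm/\varepsilon^2),\qquad S_s(d,\varepsilon)=\tilde\Theta(d^2m/\varepsilon^2).$$

For $p\in[0,1]$, let
$$B(p)=\mathbb E\,s_{\mathrm{Bin}(M,p)},\qquad \theta(p)=\arcsin\sqrt p .$$
The Bernstein polynomial $B$ decreases from $1$ to $0$. Differences in $\theta$ equal Hellinger distances between coins, up to constant factors.

**Definition 4.2.** For $0<\varepsilon\le1$, the *sensitivity* of $s$ at scale $\varepsilon$ is
$$n_s(\varepsilon)=\max\left\{\big(\theta(q)-\theta(p)\big)^{-2}:\ B(p)-B(q)\ge\varepsilon\right\}.$$

The maximum exists by compactness. This quantity is a reparametrization of the Hellinger modulus of continuity of Donoho and Liu [9], applied to $B$.

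**Theorem 4.3.** *There is an absolute constant $C$ such that the following hold for every $m\ge2$, every scoring vector $s$, and every $0<\varepsilon\le2^{-16}$.*

*(a) For every $d\ge1$, with $n=n_s(\varepsilon/C)$,*
$$K_s(d,\varepsilon)\le C\,d\,n\,L^3,\qquad S_s(d,\varepsilon)\le C\,d^2n\,L^4 .$$

*(b) If $d\ge150$ and $s$ is selective, then, with $n=n_s(2^{13}\varepsilon)$,*
$$K_s(d,\varepsilon)\ge\frac{d\,n^{1-150/d}}{C\,L^3},\qquad S_s(d,\varepsilon)\ge\frac{d^2\,n^{1-150/d}}{C\,L^2}.$$

By Lemma 4.5 below, the factor $n^{150/d}$ is bounded by a constant once $d\ge\log(m/\varepsilon)$.

### 4.1 Sensitivity

We first collect the properties of $\theta$ and $n_s$ that both bounds need.

**Lemma 4.4.** *Let $h=|\theta(q)-\theta(p)|$. Then*
$$|q-p|\le h\le\tfrac\pi2\sqrt{|q-p|},\qquad (q-p)^2\le2(p+q)h^2 .$$
*Moreover, if $X\sim\mathrm{Bin}(r,p)$, then $\mathbb E\big(\theta(X/r)-\theta(p)\big)^2\le\pi^2/(4r)$.*

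*Proof.* We have $|q-p|=v\sin h$, where
$$v=\sin(\theta(p)+\theta(q))=\sqrt{p(1-q)}+\sqrt{q(1-p)} .$$
On one side, $v^2\le\min\{1,2(p+q)\}$. On the other,
$$v^2\ge p(1-q)+q(1-p)\ge\max\{|q-p|,\ p(1-p)\}.$$
Together with $2h/\pi\le\sin h\le h$, this gives the stated inequalities. For $0<p<1$ it also gives $h^2\le\frac{\pi^2}{4}\frac{(q-p)^2}{p(1-p)}$. Substitute $q=X/r$ and take expectations. For $p\in\{0,1\}$ the last claim is trivial. ∎

**Lemma 4.5.** *Every scoring vector satisfies $1/(\pi\varepsilon)^2\le n_s(\varepsilon)\le M/\varepsilon^2$.*

*Proof.* Divide the range $[0,\pi/2]$ of $\theta$ into $\lfloor1/\varepsilon\rfloor$ equal intervals. Each has length at most $\pi\varepsilon$, and $B$ drops by at least $\varepsilon$ on one of them. This proves the lower bound.

For $X\sim\mathrm{Bin}(M,p)$ we have $B'(p)=\mathrm{Cov}(s_X,X)/(p(1-p))$, and $|\mathrm{Cov}(s_X,X)|\le\frac12\sqrt{Mp(1-p)}$. Since $dp/d\theta=2\sqrt{p(1-p)}$, it follows that $|dB/d\theta|\le\sqrt M$. This proves the upper bound. ∎

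The next lemma passes from $B$ back to $s$. Write $\theta_k=\theta(k/M)$.

**Lemma 4.6.** *Let $n=n_s(\alpha)$. For all $0\le j<k\le M$,*
$$s_j-s_k\le2\alpha\left(1+\sqrt n\left(\theta_k-\theta_j+\frac{2\pi}{\sqrt M}\right)\right).$$

*Proof.* Define $p$ and $q$ by
$$\theta(p)=\max\{0,\theta_j-\pi/\sqrt M\},\qquad \theta(q)=\min\{\pi/2,\theta_k+\pi/\sqrt M\}.$$
Couple $X\sim\mathrm{Bin}(M,p)$ and $X'\sim\mathrm{Bin}(M,q)$ so that $X\le X'$. By Lemma 4.4 and Markov's inequality, each of the events $X>j$ and $X'<k$ has probability at most $1/4$. (The first is impossible if $p=0$, and the second if $q=1$.) Hence $B(p)-B(q)\ge(s_j-s_k)/2$.

Let $h=\theta(q)-\theta(p)$, and divide $[\theta(p),\theta(q)]$ into $\lfloor h\sqrt n\rfloor+1$ equal intervals. Each is shorter than $n^{-1/2}$, so $B$ drops by less than $\alpha$ on each. Thus $B(p)-B(q)\le\alpha(1+h\sqrt n)$, and the lemma follows. ∎

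### 4.2 The Upper Bound

A score depends on $M$ halfspaces, so a direct counting argument requires about $dm/\varepsilon^2$ sampled voters. To do better, we split $s$ into a part that is Lipschitz in $\theta$ and a small remainder.

For a function class $\mathcal F$ and points $\beta_1,\dots,\beta_K$, let
$$\mathrm{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1K\sum_i\sigma_if(\beta_i),$$
where the $\sigma_i$ are independent uniform signs. We use four standard facts [4, 10].

- *Symmetrization.* For an i.i.d. sample and a class containing a constant function, the expected supremum of the absolute difference between sample means and true means is at most $4\,\mathbb E\,\mathrm{Rad}(\mathcal F)$.
- *Finite classes.* If $|f|\le\rho$ for all $f\in\mathcal F$, and $\mathcal F$ has $J$ restrictions to the sample, then $\mathrm{Rad}(\mathcal F)\le\rho\sqrt{2\ln J/K}$.
- *Contraction.* Composing with a $\lambda$-Lipschitz function multiplies $\mathrm{Rad}$ by at most $\lambda$.
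- *Chaining.* If the functions take values in $[0,\pi/2]$ and have empirical $L_2$ covering numbers $J(\tau)$, then $\mathrm{Rad}(\mathcal F)=O\big(\tau_0+K^{-1/2}\int_{\tau_0}^{\pi/2}\sqrt{\ln J(\tau)}\,d\tau\big)$ for every $0<\tau_0\le\pi/2$.

*Proof of Theorem 4.3(a).* Fix $\alpha\le1/4$ and let $n=n_s(\alpha)\ge1$. Let $Q$ be uniform on $K\ge2$ independent samples from the electorate $P$.

For indicators $h=(h_1,\dots,h_M)$ of open affine halfspaces, possibly empty, let $k_h(\beta)=\sum_jh_j(\beta)$. Let $\mathcal F$ consist of the functions $\beta\mapsto s_{k_h(\beta)}$. Once the noise is fixed, voter $\beta$ ranks $x$ above $a$ exactly when $\beta\cdot(x-a)>\xi_a-\xi_x$. The score of $a$, as a function of $\beta$, is therefore an average of members of $\mathcal F$. It suffices to bound the sampling error uniformly over $\mathcal F$.

Put
$$\lambda=2\alpha\sqrt n,\qquad \rho=2\alpha+4\pi\alpha\sqrt{n/M},\qquad \psi(\tau)=\min_k\big(s_k+\lambda|\tau-\theta_k|\big).$$
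The function $\psi$ is $\lambda$-Lipschitz. By Lemma 4.6, $s_k=\psi(\theta_k)+r_k$ with $0\le r_k\le\rho$. Accordingly, $\mathrm{Rad}(\mathcal F)\le\mathrm{Rad}(\mathcal F_1)+\mathrm{Rad}(\mathcal F_2)$, where
$$\mathcal F_1=\{\psi(\theta(k_h/M))\},\qquad\mathcal F_2=\{r_{k_h}\}.$$
By Sauer's lemma, halfspaces have at most $e^V$ restrictions to the sample, where $V=(d+1)\ln(K+1)$.

*The remainder.* If $n\le M$, then $\mathrm{Rad}(\mathcal F_2)\le\rho\le15\alpha$. If $n>M$, then $\rho\le15\alpha\sqrt{n/M}$. Since $\mathcal F_2$ has at most $e^{MV}$ restrictions, in this case $\mathrm{Rad}(\mathcal F_2)\le15\alpha\sqrt{2nV/K}$.

*The Lipschitz part.* We use Maurey's sampling argument [18] in the $\theta$ scale. Given $h$, draw $r$ of its halfspaces independently and uniformly, and let $g$ be their average. At each point $\beta$, the variable $rg(\beta)$ has law $\mathrm{Bin}(r,k_h(\beta)/M)$. By Lemma 4.4, for some outcome $\theta(g)$ is within $\pi/(2\sqrt r)$ of $\theta(k_h/M)$ in empirical $L_2$.

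There are at most $e^{rV}$ restrictions of such functions $g$. So the class $\{\theta(k_h/M)\}$ has $\ln J(\tau)=O(V/\tau^2)$ for $\tau\le\pi/2$. Chaining with $\tau_0=K^{-1/2}$, followed by contraction, gives
$$\mathrm{Rad}(\mathcal F_1)=O\big(\alpha\sqrt{nV/K}\,\log K\big).$$

*Conclusion.* For $K=\lceil dn\log^3(4dn)\rceil$, the expected uniform error is $O(\alpha)$. Take $\alpha$ to be a sufficiently small constant multiple of $\varepsilon$. Then, with probability at least $0.9$, every score on every menu is preserved to within $\varepsilon/4$, which makes $Q$ $\varepsilon$-faithful. Lemma 4.5 gives $\log(4dn)=O(L)$.

For the bound on $S_s$, round every coordinate of every sampled voter to a multiple of $\varepsilon/(4d\sqrt m)$. This takes $O(KdL)$ bits. By (F2), scores on menus in $[-1,1]^d$ change by at most another $\varepsilon/4$. A winner under the rounded sample is therefore $\varepsilon$-optimal under $P$. ∎

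### 4.3 The Lower Bound

Our goal is the following theorem.

**Theorem 4.7.** *Under the assumptions of Theorem 4.3(b), there is a family $\mathcal E$ of electorates, with voters of norm at most $\Lambda$, such that*
$$\log_2|\mathcal E|=\Omega\big(d^2n^{1-150/d}/L^2\big)$$
*and the following holds. For any two distinct $P,P'\in\mathcal E$, there is a menu in $[-1,1]^d$ on which one alternative leads by $2\varepsilon$ under $P$, and a different alternative leads by $2\varepsilon$ under $P'$.*

The idea is to build a random rival for a fixed alternative. Each voter who belongs only to the first electorate will prefer the rival with probability $p$. Each voter who belongs only to the second will prefer it with probability $q$. With $M$ independent rivals, these voters award $B(p)$ and $B(q)$ points in expectation. The closer $\theta(p)$ and $\theta(q)$ are, the more voters we can control in this way.

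We fix the parameters as follows.

- Let $\Delta=2^{13}\varepsilon$ and $n=n_s(\Delta)$. By Lemma 4.5, $1\le n\le m/\varepsilon^2$.
- Let $D=\lfloor(d-4)/2\rfloor$.
- Let $\ell$ be the least integer with $(3/4)^\ell\le1/(4n^2)$.
- Let $b$ be the least odd integer with $b\ge5$ and $b^{D/34}\ge8n$.
- Let $H=\ell b^2$ and $\Gamma=56\ell b$.

Then $\ell=O(L)$ and $b\le5(8n)^{34/D}\le40n^{34/D}$. Since $68/D\le150/d$,
$$\Gamma^2=O\big(L^2n^{150/d}\big).\tag{1}$$

**Lemma 4.8.** *There is a set $U\subseteq\{0,\dots,b-1\}^D$ of size $\lfloor b^{D/17}\rfloor$ with the following property. If $u_1,\dots,u_4\in U$ and $\{u_1,u_2\}\ne\{u_3,u_4\}$ as multisets, then $u_1+u_2-u_3-u_4$ is nonzero modulo $b$ in at least $D/4$ coordinates. In particular, distinct members of $U$ differ in at least $D/4$ coordinates.*

*Proof.* Choose $\lfloor b^{D/17}\rfloor$ vectors independently and uniformly. For two different multisets of indices, some vector has net coefficient $\pm1$ or $\pm2$, which is invertible modulo $b$. The combination is therefore uniform modulo $b$. It has more than $3D/4$ zero coordinates with probability at most $2^Db^{-3D/4}\le b^{-D/4}$. There are at most $b^{4D/17}<b^{D/4}$ choices of indices, so some outcome works for all of them. Taking the second and fourth indices equal gives the last claim, and shows that the chosen vectors are distinct. ∎

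Call $\{i\}\times U$ the $i$th *fiber* of $[D]\times U$. A *local test* is a set
$$T=\{(i,u):\ w\cdot u>\tau_i\},$$
where $w\in\mathbb Z^D$ satisfies $\|w\|_1\le\ell b$, and each threshold $\tau_i\in\mathbb Z+\frac12$ satisfies $|\tau_i|\le H$. The vector $w$ is shared, but each fiber has its own threshold. Since $|w\cdot u|\le H-1$, a threshold can make the test empty or full on its fiber.

**Lemma 4.9.** *Let $t$ be an integer with $1\le t\le n$, and let $W\subseteq[D]\times U$ have at most $2t$ points in each fiber. Let $f:W\to[0,1]$ satisfy either*

*(i) $|2f(\omega)-1|\le1/(\Gamma\sqrt t)$ for all $\omega\in W$, or*

*(ii) $t=1$ and $f(\omega)\le1/8$ for all $\omega\in W$.*

*Then there is a random local test $T$ with $\Pr[\omega\in T]=f(\omega)$ for every $\omega\in W$.*

*Proof.* **Case (i).** Let $\sigma_T\in\{\pm1\}^W$ equal $+1$ exactly on $T$. We must show that the convex hull of these vectors contains the cube of radius $1/(\Gamma\sqrt t)$. By the separation theorem, it suffices to prove that
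$$\max_T\langle y,\sigma_T\rangle\ge\frac{\|y\|_1}{\Gamma\sqrt t}\qquad\text{for all }y\in\mathbb R^W.\tag{2}$$

Let $\zeta=\exp(2\pi\sqrt{-1}/b)$. Let $w=\sum_{r=1}^\ell c_re_{j_r}$, where the $c_r\in\{0,\dots,b-1\}$ and $j_r\in[D]$ are independent and uniform. For an integer vector $v$, the expectation $\mathbb E\,\zeta^{w\cdot v}$ is the $\ell$th power of the fraction of coordinates of $v$ that vanish modulo $b$. For the combinations in Lemma 4.8, it therefore lies in $[0,1/(4t^2)]$.

Let $y_i$ be the restriction of $y$ to fiber $i$, and put $Z_i=\sum_uy_{i,u}\zeta^{w\cdot u}$. Expanding, and using $\|y_i\|_1^2\le2t\|y_i\|_2^2$, we obtain
$$\mathbb E|Z_i|^2\ge\|y_i\|_2^2-\frac{\|y_i\|_1^2}{4t^2}\ge\frac12\|y_i\|_2^2,\qquad
\mathbb E|Z_i|^4\le2\|y_i\|_2^4+\frac{\|y_i\|_1^4}{4t^2}\le3\|y_i\|_2^4 .$$
Hölder's inequality gives $\mathbb E|Z_i|^2\le(\mathbb E|Z_i|)^{2/3}(\mathbb E|Z_i|^4)^{1/3}$, and hence
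$$\mathbb E|Z_i|\ge\frac{\|y_i\|_2}{\sqrt{24}}\ge\frac{\|y_i\|_1}{7\sqrt t}.\tag{3}$$

We now express $\zeta^{w\cdot u}$ through thresholds. Since $0\le w\cdot u<H$ and $\zeta^H=1$, telescoping gives
$$\zeta^{w\cdot u}=\operatorname{sgn}\big(w\cdot u+\tfrac12\big)+\frac12\sum_{k=0}^{H-1}(\zeta^{k+1}-\zeta^k)\operatorname{sgn}\big(w\cdot u-k-\tfrac12\big).$$
The absolute values of the coefficients sum to at most $1+\pi H/b\le4\ell b$.

Define $F_i(w)=\max_\tau\sum_uy_{i,u}\operatorname{sgn}(w\cdot u-\tau)$, where $\tau$ ranges over the permitted thresholds. Both constant sign patterns are available, so $F_i\ge0$. Replacing $(w,\tau)$ by $(-w,-\tau)$ reverses all signs. Consequently
$$F_i(w)+F_i(-w)\ge\max_\tau\Big|\sum_uy_{i,u}\operatorname{sgn}(w\cdot u-\tau)\Big|\ge\frac{|Z_i|}{4\ell b}.$$
Thresholds can be optimized separately in each fiber. By (3),
$$\max_T\langle y,\sigma_T\rangle\ge\frac12\,\mathbb E\sum_i\big(F_i(w)+F_i(-w)\big)\ge\frac{\|y\|_1}{56\ell b\sqrt t},$$
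which is (2).

**Case (ii).** Choose $w$ uniformly from $\{\pm e_1,\dots,\pm e_D\}$. Call $(i,u)\in W$ *exposed* if $w\cdot u>w\cdot u'$ for every other point $(i,u')\in W$. There is at most one such other point, so Lemma 4.8 shows that each point is exposed with probability at least $1/8$.

If a fiber has an exposed point $\omega$, then with probability $f(\omega)/\Pr[\omega\text{ is exposed}]$ set its threshold to include $\omega$ and no other point of $W$. In all other cases make the test empty on that fiber. ∎

Next we take $G$ copies of this structure, called *groups*. They provide the additional factor that is needed when $p$ and $q$ are close to $0$ or $1$. A *test* on $[G]\times[D]\times U$ is a set $\{g\}\times T$, with $T$ a local test, or the complement of such a set. The empty set and the full set are both tests. Fibers are now indexed by pairs $(g,i)$.

**Lemma 4.10.** *There are $p<q$ with $B(p)-B(q)\ge\Delta/16$, and integers $1\le G,t\le n$ with $Gt\ge n/(64\Gamma^2)$, such that the following holds. Let $W,W'\subseteq[G]\times[D]\times U$ be disjoint, each with at most $t$ points per fiber. Then some random test contains each point of $W$ with probability $p$, and each point of $W'$ with probability $q$.*

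*Proof.* Take an interval attaining $n_s(\Delta)$ and divide it into $16$ parts of equal length. One part $[p,q]$ satisfies
$$B(p)-B(q)\ge\Delta/16,\qquad q-p\le1/16,\qquad\theta(q)-\theta(p)\le n^{-1/2}.$$
The construction uses only the last two properties, so we may assume $p+q\le1$. Otherwise, apply it to $(1-q,1-p)$ with $W$ and $W'$ exchanged, and take the complement of the test.

Let $\eta=(q-p)/(p+q)$. By Lemma 4.4,
$$\eta^2(p+q)\le2/n.\tag{4}$$

**Case 1: $\eta\le1/\Gamma$.** Set
$$G=\lfloor\min\{n,(p+q)^{-1}\}\rfloor,\qquad t=\lfloor\min\{n,(\Gamma\eta)^{-2}\}\rfloor .$$
Both are positive, and (4) gives $Gt\ge n/(8\Gamma^2)$. Choose at most one group, each with probability $p+q$, and use the empty test if none is chosen. Within the chosen group, apply Lemma 4.9(i) with $f=(1-\eta)/2$ on $W$ and $f=(1+\eta)/2$ on $W'$. The resulting probabilities are $p$ and $q$.

**Case 2: $\eta>1/\Gamma$.** By (4), $q-p\le p+q<2\Gamma^2/n$. Set
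$$t=1,\qquad G=\lfloor\min\{n,(16(q-p))^{-1}\}\rfloor .$$
Then $G\ge\max\{1,n/(64\Gamma^2)\}$. Use the full test with probability $p\le1/2$. On disjoint events, choose each group with probability $8(q-p)$, for a total of at most $1/2$. With the remaining probability use the empty test. Within a chosen group, apply Lemma 4.9(ii) with $f=0$ on $W$ and $f=1/8$ on $W'$. The resulting probabilities are again $p$ and $q$. ∎

These tests will produce a difference in scores. To turn it into a difference in winners, we add voters who promote two finalists and balance them against each other. This is the only place where selectivity is used.

**Lemma 4.11.** *Let $s$ be selective and $R\ge10\sqrt m$. Consider a voter with mode utility $R$ for $a$, mode utility $yR$ for $a'$, and mode utility $0$ for all other alternatives, where $y\in[0,1]$. The score of $a$ exceeds that of every $x\notin\{a,a'\}$ by at least $1/10$. As $y$ varies, the score of $a$ minus the score of $a'$ takes every value in $[0,1/10]$.*

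*Proof.* By Chebyshev's inequality, $a$ is ranked below some alternative of mode utility $0$ with probability at most $M/R^2\le0.01$. It is ranked above $a'$ with probability at least $1/2$. So the event $E$ that $a$ is first has probability at least $0.49$.

Let $x$ have mode utility $0$. By (F1), every alternative $x'\ne a$ swap-dominates $x$, and exchanging $x$ with $x'$ preserves $E$. Conditional on $E$, the expected points of $x$ are therefore the smallest among the $M$ alternatives other than $a$. By selectivity, they are at most $3/4$. The score of $a$ thus exceeds that of $x$ by at least $0.49/4-0.01>1/10$.

When $y=0$, this argument also applies to $x=a'$. When $y=1$, the two finalists have equal scores. Continuity in $y$ completes the proof. ∎

*Proof of Theorem 4.7.* Take $p,q,G,t$ from Lemma 4.10, and let $N=GDt$.

*Realizing tests as alternatives.* Map each point to
$$\phi(g,i,u)=(g,\ g^2,\ e_i,\ u)\in\mathbb R^{2D+2},$$
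and pad with zeros to dimension $d$. The last two coordinates are unused so far. For a test supported on group $g_0$, with parameters $w$ and $(\tau_i)$, consider
$$w\cdot u-\tau_i-2H(g-g_0)^2 .$$
This expression is at least $1/2$ on the test and at most $-1/2$ off it. It is linear in $\phi$, because constants can be absorbed into the coefficients of $e_i$. Its coefficients have absolute value at most $4HG^2$, and negating it handles the complement.

Put $\gamma=1/(8HG^2)$. We have shown that every test $T$ has a vector $x_T\in[-1,1]^d$ with $\phi(\omega)\cdot x_T\ge\gamma$ for $\omega\in T$, and $\phi(\omega)\cdot x_T\le-\gamma$ otherwise.

*The electorates.* Choose disjoint sets $U_1,\dots,U_t\subseteq U$, each of size
$$\kappa=\lfloor|U|/t\rfloor\ge b^{D/17}/(2n)\ge4b^{D/34}.$$
A *word* $z$ assigns an element $z_{g,i,r}\in U_r$ to each of the $N$ positions $(g,i,r)$. At most $2^N\kappa^{N/2}$ words differ from a given word in fewer than $N/2$ positions. Greedy selection therefore yields at least $(\kappa/4)^{N/2}$ words, any two of which differ in at least $N/2$ positions. By (1), the binary logarithm of this number is at least
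$$\frac{DN}{34}=\frac{D^2Gt}{34}=\Omega\big(d^2n^{1-150/d}/L^2\big).$$

Let $R=128m/(\gamma\Delta)$. For each selected word $z$, the electorate $P_z$ consists of

- the $N$ *ordinary* voters $R\,\phi(g,i,z_{g,i,r})$, and
- $31N$ *balancing* voters, each equal to $Re_d$.

The quantities $G,b,H,R$ are polynomially bounded in $dm/\varepsilon$, so all norms are at most $\Lambda$.

*Separating the scores.* Fix distinct selected words $z,z'$. Let $W$ and $W'$ consist of their respective points $(g,i,z_{g,i,r})$ and $(g,i,z'_{g,i,r})$ at the positions where they differ. These sets are disjoint because the $U_r$ are. Each has at most $t$ points per fiber, and $|W|=|W'|\ge N/2$.

Draw $T_1,\dots,T_M$ independently from the distribution in Lemma 4.10, and let $k(\omega)$ count the tests containing $\omega$. Then $k(\omega)\sim\mathrm{Bin}(M,p)$ on $W$, and $k(\omega)\sim\mathrm{Bin}(M,q)$ on $W'$. So some outcome satisfies
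$$\frac1N\left(\sum_{\omega\in W}s_{k(\omega)}-\sum_{\omega\in W'}s_{k(\omega)}\right)\ge\frac{B(p)-B(q)}2\ge\frac\Delta{32}.$$

Form the menu $x_0=0$ and $x_j=x_{T_j}$ for $j\in[M]$. To make the alternatives distinct, reset coordinate $d-1$ of $x_j$ to $j/M$. No voter gives weight to that coordinate.

The voter $R\phi(\omega)$ ranks exactly $k(\omega)$ alternatives above $x_0$, except with probability at most $M/(R\gamma)^2\le\Delta/128$. Voters at positions where the words agree contribute equally to both electorates. Writing $o_z$ for scores among the ordinary voters, we conclude that
$$o_z(x_0)-o_{z'}(x_0)\ge\Delta/64.\tag{5}$$

*Separating the winners.* The scores on a menu always sum to $\sum_ks_k$, so some $j\ge1$ has $o_z(x_j)\le o_{z'}(x_j)$. Define
$$\delta=o_z(x_0)-o_z(x_j),\qquad\delta'=o_{z'}(x_0)-o_{z'}(x_j),\qquad\mu=(\delta+\delta')/2 .$$
Then $\delta-\delta'\ge\Delta/64$ and $|\mu|\le1$.

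The last coordinate affects only the balancing voters. Let $(a,a')=(x_0,x_j)$ if $\mu\le0$, and $(a,a')=(x_j,x_0)$ otherwise. Give $a$ last coordinate $1$, give $a'$ last coordinate $y$, and leave it $0$ for the others. By Lemma 4.11, we can choose $y$ so that, among the balancing voters, the score of $x_0$ minus that of $x_j$ is $-\mu/31$.

Under $P_z$, the score of $x_0$ now exceeds that of $x_j$ by
$$(\delta-\mu)/32\ge\Delta/4096=2\varepsilon .$$
Under $P_{z'}$, the score of $x_j$ exceeds that of $x_0$ by the same amount. In both electorates, $a$ is ahead of each non-finalist by at least $\frac{31}{32}\cdot\frac1{10}-\frac1{32}>2\varepsilon$. Hence $x_0$ leads by $2\varepsilon$ under $P_z$, and $x_j$ leads by $2\varepsilon$ under $P_{z'}$. ∎

It remains to rule out mixtures that exploit unbounded norms or infinite precision.

*Proof of Theorem 4.3(b).* No two members of $\mathcal E$ can share a summary. Thus $S_s(d,\varepsilon)\ge\log_2|\mathcal E|$.

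Let $K=K_s(d,\varepsilon)$. We may assume $K\le dn$, since otherwise there is nothing to prove. Fix $P\in\mathcal E$ and an $\varepsilon$-faithful mixture $Q$ with at most $K$ components. Put $\rho=\varepsilon^2/(20\Lambda\sqrt m)$, and obtain $Q^\rho$ from $Q$ by replacing each component $\beta$ with
$$\frac{\beta}{\sqrt{1+2\rho^2\|\beta\|_2^2}} .$$
The new components have norm at most $1/\rho$.

For a menu $A$, let $\tilde A=\{x+\rho g_x:x\in A\}$, where the $g_x$ are independent standard Gaussian vectors. For a voter $\beta$, this perturbation raises the noise variance to $\frac12+\rho^2\|\beta\|_2^2$. Rescaling the utilities shows that the scores of $Q^\rho$ on $A$ equal the expected scores of $Q$ on $\tilde A$.

Suppose that $a$ leads by $2\varepsilon$ under $P$ on a menu $A\subseteq[-1,1]^d$. By (F2), the perturbation changes each score under $P$ by at most
$$Y=\mathbb E_{\beta\sim P}\big\|(\rho\,\beta\cdot g_x)_{x\in A}\big\|_2 .$$
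Since $\mathbb EY\le\rho\Lambda\sqrt m$, we have $Y<\varepsilon/2$ with probability at least $1-\varepsilon/10$. On this event, the perturbed copy of $a$ is the only $\varepsilon$-optimal alternative under $P$. By faithfulness, it leads by $\varepsilon/2$ under $Q$. Taking expectations, $a$ leads on $A$ under $Q^\rho$ by
$$\frac\varepsilon2\left(1-\frac\varepsilon{10}\right)-\frac\varepsilon{10}\ge\frac\varepsilon4 .$$

Round the coordinates of $Q^\rho$ to multiples of $\varepsilon/(32d\sqrt m)$. Round its weights up or down to multiples of $1/\lceil32K/\varepsilon\rceil$, keeping their sum equal to one. Each score on $A$ changes by at most $\varepsilon/16$, so $a$ remains the unique winner.

The rounded mixture does not depend on $A$, and it is described by $O(KdL)$ bits. By Theorem 4.7, distinct members of $\mathcal E$ yield distinct rounded mixtures. Therefore $KdL=\Omega(\log|\mathcal E|)$, which is the claimed bound. ∎

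Inequality (5) does not use selectivity, and $\Delta/64>2\varepsilon$. The upper bound also preserves all scores. Hence, for summaries that must report every score to within $\varepsilon$, both bit bounds of Theorem 4.3 hold for *every* scoring vector, with $d\ge150$ still required for the lower bound.

## 5 Instantiation for Common Rules

Applying Theorem 4.3 now amounts to a calculation in one variable.

**Proposition 5.1.** *For $\varepsilon\le1/8$, the following rules are selective and have the stated sensitivities, with absolute implied constants.*

| Rule | Scoring vector | $n_s(\varepsilon)$ |
|---|---|---|
| Borda count | $s_k=1-k/M$ | $\Theta(1/\varepsilon^2)$ |
| $r$-approval with $1\le r\le m/2$ (plurality is $r=1$) | $s_k=\mathbf 1[k<r]$ | $\Theta(m/\varepsilon^2)$ |
| Harmonic | $1/(k+1)$, rescaled to $[0,1]$ | $\Theta(m/\varepsilon^2)$ |
| Truncated Borda, $1\le r\le M$ | $s_k=\max\{0,1-k/r\}$ | $\Theta(m/(r\varepsilon^2))$ |
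| Central ramp, $1\le r\le M$ | falls linearly from $1$ to $0$ in $r$ steps, starting at $k=\lfloor(M-r)/2\rfloor$ | $\Theta(\min\{m,m^2/r^2\}/\varepsilon^2)$ |

*Proof.* In every row, the average of $s_1,\dots,s_M$ is at most $1/2$.

*Lower bounds.* If $s_j-s_k\ge1/2$, then Lemma 4.6 gives
$$n_s(\varepsilon)\ge\frac{1}{64\varepsilon^2\big(\theta_k-\theta_j+2\pi/\sqrt M\big)^2}.$$
By Lemma 4.4, $\theta_k-\theta_j\le\frac\pi2\sqrt{(k-j)/M}$. Take $k-j=M$ for Borda count, $k-j=1$ for approval and the harmonic rule, and $k-j=r$ for truncated Borda. The endpoints of the central ramp satisfy the stronger bound $\theta_k-\theta_j=O(r/M)$. This is trivial when $r>M/4$, and otherwise holds because $\theta$ is Lipschitz on $[1/4,3/4]$.

*Upper bounds.* Lemma 4.5 covers approval and the harmonic rule. For a ramp of $r$ steps in any position, $|B'|\le M/r$, so Lemma 4.4 gives $n_s(\varepsilon)\le M^2/(r\varepsilon)^2$. Together with Lemma 4.5, this covers Borda count and the central ramp.

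For truncated Borda, let $X\sim\mathrm{Bin}(M,p)$. Then
$$p\,|B'(p)|=\frac{Mp}{r}\Pr[\mathrm{Bin}(M-1,p)<r]=\frac1r\,\mathbb E\big[X\,\mathbf 1[X\le r]\big]\le1 .$$
Hence $|dB/d\theta|^2\le4p\,B'(p)^2\le4M/r$, and $n_s(\varepsilon)\le4M/(r\varepsilon^2)$. ∎

The last two rows show that location matters as well as steepness. A ramp of $\sqrt m$ steps costs about $\sqrt m$ times as much as Borda count when it sits at the top of the ballot, and about $m$ times as much when it sits in the middle.

*Proof of Theorem 4.1.* Let $n=n_s(2^{13}\varepsilon)$. Since $d\ge\log(m/\varepsilon)$, Lemma 4.5 gives $n^{150/d}=O(1)$. Since $2^{13}\varepsilon\le1/8$, Proposition 5.1 applies at both scales in Theorem 4.3. Substituting its first two rows proves the theorem. ∎

## 6 Discussion

Voting rules agree on a single TM process, but they differ widely in how much they need to retain about the electorate behind it. In the range of Theorem 4.1, Borda count is the cheapest selective scoring rule to summarize, up to logarithmic factors, and plurality is among the most expensive.

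### 6.1 Limitations

First, our bounds concern worst-case electorates and summaries that are correct on all menus. They are consistent with the high accuracy that Noothigattu et al. measure on their test instances. Our constants are not optimized, and the lower bound does not cover the $23$ features of their data.

Second, some loss in the exponent is unavoidable when $d$ is fixed. A Borda score is an average of halfspace probabilities. Every finite point set has a subset of size $O_d(\varepsilon^{-2+2/(d+1)})$ that preserves all halfspace probabilities to within $\varepsilon/4$ [16]. Thus $K_s=O_d(n^{1-1/(d+1)})$ for Borda count, and the constant $150$ in the exponent of Theorem 4.3(b) cannot be replaced by one smaller than $1$.

Third, selectivity cannot simply be dropped. Veto, $s=(1,\dots,1,0)$, has sensitivity $\Theta(m/\varepsilon^2)$ by the argument used for approval. Yet when $m\ge8/\varepsilon$, it needs only $O(dmL/\varepsilon)$ components. To see this, apply the relative Vapnik–Chervonenkis inequality [4, Section 5] to intersections of $M$ halfspaces. It gives a sample $Q$ of that size with $P(E)\le\frac65Q(E)+\frac\varepsilon4$ for every such intersection $E$. Averaging over the noise gives the same inequality for last-place probabilities. An $\varepsilon/2$-optimal alternative under $Q$ is last with probability at most $1/m+\varepsilon/2\le5\varepsilon/8$. Under $P$, it is therefore last with probability at most $\varepsilon$, and so is $\varepsilon$-optimal.

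### 6.2 Extensions

The most immediate open problem is to find the right parameter for rules close to veto, where the example above shows that sensitivity can overstate the cost of selecting a winner. It would also be useful to remove the logarithmic gaps, and to determine the joint dependence on $m$ and $\varepsilon$ when there are few features. Finally, sequential rules such as single transferable vote examine several adaptively chosen submenus, and we do not know their optimal summary size.
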